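# The Minimum Probabilistic Finite State Machine of a Fair Coin: State Explosion, Sharp Asymptotics and a Matching Construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paulson and Griffin gave an integer program for the smallest unifilar probabilistic finite state machine that passes all pairwise tests on a finite data set, and studied its worst-case complexity. In this paper, we ask how many states this machine has when the data are fair coin flips, for which one state is correct. With histories of length $L$, tests of level $\alpha$ and at least $L^8 2^L$ flips, we show that the answer is asymptotic to
$$(4\pi)^{3/4}\;\frac{2^L\sqrt{\alpha}}{\ln^{5/4}(1/\alpha)}$$
whenever $\alpha\to0$ and $\ln(1/\alpha)=o(L/\log^*L)$. The lower bound combines a count of feasible machines with a rate-distortion argument, and a sliding window construction attains it. We also show that the optimum exceeds $2^L/50$ at $\alpha=0.05$, and that the threshold for recovering the one-state machine is $\alpha\asymp\sqrt L\,4^{-L}$.

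## I. Introduction

Computational mechanics measures the structure in a symbol sequence by the size of the smallest machine that predicts it. The Causal State Splitting and Reconstruction (CSSR) algorithm [1] estimates this machine by grouping histories whose next-symbol distributions cannot be told apart. Paulson and Griffin [2] observed that its greedy choices can waste states on finite data. They replaced these choices by an exact optimization, the Minimum State Deterministic pFSA (MSDpFSA) problem. Every two histories in a state must pass a statistical test, the transitions must be unifilar, and the number of states is minimized.

Exact optimization removes the states caused by poor choices. We ask how many states remain when the only structure in the data is sampling noise. Counting false rejections does not answer this. Unifilarity spreads the effect of a rejection to other histories, while the optimizer can use one added state to resolve many unrelated rejections.

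We know of no earlier estimate of this optimum on random data, but several related problems have been studied. The consistency results for causal state reconstruction in [1] and, more recently, [3] concern other estimators. Csiszár and Shields [4] showed that the Krichevsky–Trofimov estimate of Markov order diverges on uniform i.i.d. data. Minimality of automata with random transitions is treated in [5], [6]. In our problem the transitions are those of the de Bruijn graph, and the randomness lies in a non-transitive compatibility relation. Unifilar partitions of histories are the *foldings* of Bleak, Cameron and Olukoya [7], who count them for histories of length at most two.

Our methods are closest to the Shannon–Lupanov theory of circuit size, as extended to partially specified functions by Nechiporuk, Sholomov and Pippenger (see [8]). There the optimal size is an amount of information divided by its logarithm. Similarly, Champarnaud and Pin [9] showed that $O(2^L/L)$ states suffice to recognize any subset of $\{0,1\}^L$. Their automaton knows where its input begins, whereas ours must answer correctly after every symbol of an unbroken stream. We show that this replaces the saving of order $L$ by one of order $\ln(1/\alpha)$, and we determine the leading constant.

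We first reduce the tests to a Gaussian problem and give an example of state explosion. We then prove rough bounds for all significance levels, followed by the sharp lower bound and the construction that matches it.

## II. Notation and Preliminaries

Let $W=\{0,1\}^L$ be the set of histories, or *windows*, and let $n=2^L$. We write $u(i,j]=u_{i+1}\cdots u_j$, and $u\cdot w$ for the last $L$ symbols of the concatenation $uw$.

The data $\mathbf y$ consist of $N\ge L^82^L$ independent fair bits. Two windows are *compatible* if Pearson's $\chi^2$ test of level $\alpha\le 1/2$, applied to their $2\times2$ table of next-symbol counts, does not reject. Limits are taken as $L\to\infty$, and both $N$ and $\alpha$ may depend on $L$. "With high probability" (w.h.p.) means with probability tending to one. The iterated logarithm is written $\log^*$.

Every word of length $L+1$ occurs in $\mathbf y$ w.h.p. The integer program of [2] then takes the following form.

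**Definition 1** (MSDpFSA). A partition of $W$ into *states* is *feasible* if any two windows in one state are compatible, and $u\sim v$ implies $u\cdot\sigma\sim v\cdot\sigma$ for $\sigma\in\{0,1\}$. The least number of states in a feasible partition is $S$.

*Remark 1.* Let $f$ be a function on $W$ such that windows with equal values are compatible. Put $u\equiv v$ if $f(u\cdot w)=f(v\cdot w)$ for every word $w$, including the empty word. Then $\equiv$ is feasible. Both of our upper bounds on $S$ arise this way.

### A. The Gaussian Form of the Tests

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Define $r$, $\tau$ and $h$ by
$$\alpha=2\bar\Phi(\sqrt2\,r),\qquad \tau=\bar\Phi(r)=2^{-h}.$$
The following lemma is proved in the Appendix.

**Lemma II.1.** *There is a constant $c$ and a coupling of $\mathbf y$ with independent standard normals $(Z_u)_{u\in W}$ such that w.h.p. the following hold. All $|Z_u|$ are at most $2\sqrt L$. Windows $u,v$ are compatible if $|Z_u-Z_v|\le2(r-c/L)$, and incompatible if $|Z_u-Z_v|>2(r+c/L)$.*

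In the *Gaussian problem*, compatibility means $|Z_u-Z_v|\le 2r$. It fails with probability exactly $\alpha$. When $r=O(\sqrt L)$, changing $r$ by $c/L$ changes $\tau$ and $\alpha$ by factors $1+o(1)$. Since the optimum is monotone in the compatibility relation, it suffices to prove our bounds for the Gaussian problem, and we do so throughout.

Considering the event $Z_u>r$, $Z_v<-r$ gives $\alpha\ge\tau^2$. As $\alpha\to0$, the relation $\bar\Phi(r)\sim\varphi(r)/r$ gives
$$\tau\sim\frac{\sqrt\alpha}{\sqrt2\,\pi^{1/4}\ln^{1/4}(1/\alpha)},\qquad \alpha=O(h\tau^2).\tag{1}$$

Call $x=r(|z|-r)$ the *excess* of $z$. Each sign of a standard normal contributes to its excess the density
$$\frac{\varphi(r)}r\,e^{-x-x^2/(2r^2)}\le(1+o(1))\,\tau e^{-x},\qquad x>-r^2.\tag{2}$$
The two sides are asymptotically equal, uniformly for bounded $x$. We will also need
$$\int_{-\infty}^{\infty}e^{-x}\ln(1+e^{2x})\,dx=\int_0^\infty\ln(1+t^{-2})\,dt=\pi.\tag{3}$$

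### B. State Explosion at the Five Percent Level

Fix $H<L$. A *fibre* is the set of $2^H$ windows with a given suffix of length $L-H$. We identify it with that suffix. A fibre is *closed* if it is a union of states in every feasible partition.

**Lemma II.2.** *The fraction of fibres that are not closed is at most $Y=\sum_{j=H+1}^L2^{j-L}B_j$, where $B_j$ is binomial with $2^{L-j}$ trials and success probability $(1-\alpha)^{2^{j-1}}$.*

*Proof.* Call a word $z$ of length $L-j$ *blind* if $0zw$ and $1zw$ are compatible for every $w\in\{0,1\}^{j-1}$. For fixed $j$, all these pairs of windows are disjoint. Hence the number $B_j$ of blind words has the stated law.

Suppose two distinct windows share a state and have longest common suffix $z$. Appending $w$ shows that $0zw$ and $1zw$ share a state, so $z$ is blind. Thus a fibre with no blind proper suffix is closed. Each word of length $L-j$ is a suffix of a fraction $2^{j-L}$ of the fibres. ∎

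**Proposition II.3.** *If $\alpha=0.05$, the level used in [2], then $S>2^L/50$ w.h.p.*

*Proof.* Take $H=5$. Then $\mathbb EY\le0.95^{32}+0.95^{64}+0.95^{128}+\cdots<0.24$. Adding the standard deviations of the summands shows that $Y$ has standard deviation $O(2^{-L/2})$. So w.h.p. at least $0.75\cdot2^{L-5}$ fibres are closed, and each contains a state. ∎

## III. Bounds for Every Significance Level

The next proposition contains simple versions of both halves of the main proof.

**Proposition III.1.** *If $\tau n\to0$, then $S=1$ w.h.p. If $\tau n\to\infty$, then w.h.p.*
$$\max\{2,\ \tau n/(4L)\}\le S\le3L\tau n.$$

*Proof.* Let $\mathcal P=\{u:|Z_u|>r\}$, a set of expected size $2\tau n$. If $\tau n\to0$, it is empty w.h.p. and one state suffices. (For $r\ge3\sqrt L$, apply Lemma II.1 directly.)

Suppose $\tau n\to\infty$. Then w.h.p. $|\mathcal P|\sim2\tau n$ and $Z_u$ takes both signs on $\mathcal P$, so $S\ge2$. In Remark 1, take $f(u)=u$ on $\mathcal P$ and $f$ constant elsewhere. The class of a window is determined by its longest suffix that is a prefix of a member of $\mathcal P$, as in the Aho–Corasick automaton [10]. Hence $S\le1+L|\mathcal P|$.

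A unifilar partition is determined by its transition table, because reading $u$ from any state leads to the state of $u$. So at most $n^{3s}$ such partitions have at most $s$ states. Fix one, and choose in each state the window at which $Z$ is to be smallest. Each other value must then fall in an interval of length $2r$, which has probability at most $1-2\tau$. Therefore
$$\Pr(S\le s)\le n^{4s}(1-2\tau)^{n-s},$$
which tends to zero for $s\le\tau n/(4L)$. ∎

By (1), the threshold for $S=1$ is $\alpha\asymp\sqrt L\,4^{-L}$. For $\alpha=2^{-\gamma L}$ with $0<\gamma<2$, we obtain $S=2^{(1-\gamma/2+o(1))L}$.

## IV. Asymptotic Size of the Optimal Machine

Our main result closes the gap in Proposition III.1.

**Theorem IV.1.** *Suppose that $\alpha\to0$, $\ln(1/\alpha)=o(L/\log^*L)$ and $N\ge L^82^L$. Then $S/s^*\to1$ in probability, where*
$$s^*=\frac{2\pi\tau n}{\ln(1/\tau)}\sim(4\pi)^{3/4}\frac{2^L\sqrt\alpha}{\ln^{5/4}(1/\alpha)}.$$

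The two expressions agree by (1). From now on we assume the hypotheses of the theorem, so that $h\to\infty$ and $h\log^*L=o(L)$. Fix $\varepsilon\in(0,1/10)$. Implied constants may depend on $\varepsilon$.

The proof has three stages. (i) A feasible machine can be described, on almost all windows, with about $\ln(1/\tau)$ nats per state. (ii) Fitting the data requires about $2\pi\tau n$ nats. (iii) A single machine attains both rates. The first two stages give the lower bound, and the third occupies Section V.

### A. Counting Feasible Machines

Put
$$s=\lfloor(1-\varepsilon)s^*\rfloor,\qquad H=\lceil2h+\log_2h\rceil,\qquad V=2^{L-H},\qquad C=\lceil h^4s/V\rceil.$$
Then $V\le\tau^2n/h$ and $\ln C\sim\ln(1/\tau)$. Since $\alpha2^H\ge h$, Lemma II.2 gives $\mathbb EY=O(e^{-h})$. So w.h.p. at most $V/h^4$ fibres are not closed.

Consider a unifilar partition with at most $s$ states. Call a fibre *good* if it is a union of at most $C$ states. Call a window *good* if each of its $H+1$ subwords of length $L-H$ is a good fibre. At most $V/h^4$ fibres are unions of more than $C$ states. Hence w.h.p. every feasible partition with at most $s$ states has at most $2V/h^4$ fibres that are not good.

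**Lemma IV.2.** *Each unifilar partition with at most $s$ states can be given a code that determines its good windows and their division into states. The number of codes is at most $\exp\big((1-\varepsilon+o(1))\,2\pi\tau n\big)$.*

*Proof.* We adapt the spanning tree encoding used to enumerate automata (see [5]). Order words of equal length lexicographically from the right, so that the last symbol is the most significant. Number the states in each good fibre in the order of their least windows.

Let $Q$ be any state, with least window $u'\sigma$. Its *parent* is the state containing $0u'$. This window is the least one in the parent. Indeed, a smaller window $\sigma'u''$ in the parent would have $u''<u'$, and then $u''\sigma$ would be a smaller window of $Q$. Call the transition from the parent to $Q$ on $\sigma$ *principal*. Each state has two outgoing transitions and one incoming principal transition, so at most $s$ transitions are not principal.

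The code records:

1. the good fibres, and the number of states in each;
2. which transitions between good fibres are principal, and which states in good fibres have their parent in a good fibre;
3. the number, within its fibre, of the target of each non-principal transition between good fibres.

There are at most $(C+1)^V\,2^{3s}\,C^s$ codes, which gives the stated bound.

The states in one fibre have distinct parents and are ordered as their parents are. The order of states in good fibres is known from their fibres and numbers. Thus item 2 determines the targets of the principal transitions between good fibres, and the code determines all transitions between good fibres.

To find the state of a good window $u$, start at any state of the fibre $u(0,L-H]$ and read the last $H$ symbols of $u$. This walk stays in good fibres and ends at the state of $u$. ∎

### B. The Cost of Fitting the Data

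**Proposition IV.3.** *$S>s$ w.h.p.*

*Proof.* We use a weight function, as in the dual form of the rate-distortion problem [11]. Let $A$ be a large constant. Put $\psi(z)=1+e^{2x}$ if the excess $x$ of $z$ lies in $[-A,A]$, and $\psi(z)=1$ otherwise. By (2), (3) and Chebyshev's inequality, we can choose $A$ so that w.h.p.
$$\sum_{u\in W}\ln\psi(Z_u)\ge(1-\varepsilon/3)\,2\pi\tau n.$$

We first show that good windows carry almost all of this weight. For $0\le i\le H$ and a fibre $v$, let $X_{i,v}$ be the sum of $\ln\psi(Z_u)$ over the $2^H$ windows containing $v$ at offset $i$. Since $\tau2^H\ge1$, we have $\mathbb EX_{i,v}^2=O((\tau2^H)^2)$. So w.h.p. $\sum_{i,v}X_{i,v}^2\le h^2V(\tau2^H)^2$. By Cauchy–Schwarz, every set $F$ of at most $2V/h^4$ fibres then satisfies
$$\sum_{i}\sum_{v\in F}X_{i,v}=O(h^{-1/2}\tau n).$$
Consequently, w.h.p. every feasible partition with at most $s$ states satisfies
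$$\sum_{u\text{ good}}\ln\psi(Z_u)\ge(1-\varepsilon/2)\,2\pi\tau n.\tag{4}$$

The values of $Z$ on a feasible state lie in an interval of length $2r$. Any such interval is contained in one of the following $O(h)$ sets:
$$\Big[-r+\frac{k}{hr},\ r+\frac{k+1}{hr}\Big]\qquad(k\in\mathbb Z,\ |k|\le(A+1)h+1),$$
$$\Big[-r+\frac{A+1}r,\ \infty\Big),\qquad\Big(-\infty,\ r-\frac{A+1}r\Big].$$
We claim that, uniformly over these sets $I$,
$$\mathbb E[\psi(Z)\mathbf 1_{Z\in I}]\le1+o(\tau).\tag{5}$$
For a bounded interval, put $\theta=(k+1)/h$ and $\theta'=-k/h$. By (2),
$$\mathbb E[(\psi(Z)-1)\mathbf 1_{Z\in I}]-\Pr(Z\notin I)\le\tau\big(e^{\theta}+e^{\theta'}-e^{-\theta}-e^{-\theta'}+o(1)\big).$$
This is $o(\tau)$ because $\theta,\theta'$ are bounded and $\theta+\theta'\to0$. For a half-line, the same difference is at most $\tau(2e^A-e^{A+1}+o(1))<0$. This proves (5).

Extend the code of Lemma IV.2 by one such set for each state in a good fibre. This multiplies the number of codes by $O(h)^s=e^{o(\tau n)}$. A fixed extended code specifies the good windows and a set $I_u$ for each of them. Apply Markov's inequality to $\prod_{u\text{ good}}\psi(Z_u)\mathbf 1_{Z_u\in I_u}$. By (5), the probability that (4) holds and $Z_u\in I_u$ for every good $u$ is at most
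$$\exp\big(-(1-\varepsilon/2-o(1))\,2\pi\tau n\big).$$
The sum over all extended codes tends to zero. ∎

## V. A Sliding Window Construction Attaining the Bound

The machine we construct stores a growing suffix of the stream. About once every $h$ steps, it exchanges the oldest stored symbols for a short program selected by what it has stored. The next few symbols choose one output of the program, and the program is then discarded. Almost all states occur just before an exchange, and there is about one free choice of program for each such state. A second, much smaller table serves the times close to an exchange. The few windows that neither mechanism serves are repaired at the end.

### A. Parameters and Cuts

Set
$$g=\lfloor(1-\varepsilon)h\rfloor,\quad g_0=\lceil(1-2\varepsilon)h\rceil,\quad \beta=(1-3\varepsilon)h\ln2,$$
$$b=\lceil\sqrt h\,\rceil,\quad M=\lceil h^{1/3}\rceil,\quad q=\lceil20\log_2h\rceil,\quad m=\lfloor L/3\rfloor.$$
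Choose integers $K$ and $R=\Theta(h^{1/4})$ with
$$R\,2^K\sim\frac{2\pi\tau n}{(1-3\varepsilon)\ln2},\tag{6}$$
and put $J=L-K$. Then $\tau2^J=\Theta(R)$ and $J=h+O(\log h)$.

The exchanges are timed by markers read from the stream itself, a standard device in symbolic dynamics. We obtain them from deterministic coin tossing [12], in the following form. On a directed path whose adjacent vertices have distinct $B$-bit names, a translation invariant rule selects a maximal independent set, with each vertex inspecting only the names within distance $O(\log^*B)$.

**Lemma V.1.** *There is a translation invariant rule that decides from $x(p+m,p+2m]$ whether position $p$ is a* cut *of a word $x$, with the following properties.*

1. *Distinct cuts are always at least $g_0$ apart.*
2. *In all but a fraction $2^{-\Omega(L)}$ of windows, every $g$ consecutive positions in $[0,4h]$ contain a cut.*

*Proof.* Name each position by the next $B=\lfloor L/10\rfloor$ symbols. Begin with all positions selected, and let $t=1$. Given a selected set with gaps in $[t,2t)$, take a maximal independent set of the path formed by its consecutive elements. The gaps now lie in $[2t,6t)$. Bisecting those of length at least $4t$ puts all gaps in $[2t,4t)$. Double $t$, and repeat until $t\ge2h/\varepsilon$.

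Now divide each gap $G$ into $\lceil G/g\rceil$ nearly equal parts. Each part has length at most $g$ and at least $g-g^2/G-1\ge g_0$.

This procedure inspects names within distance $O(h\log^*L)=o(L)$, and works as described wherever those names are distinct. Select nothing elsewhere. To enforce property 1 in all cases, delete every selected position that has another at distance less than $g_0$. Declare $p$ a cut if $p+\lfloor3m/2\rfloor$ remains selected.

Property 2 holds if all subwords of length $B$ in the window are distinct. Two given subwords, overlapping or not, agree with probability $2^{-B}$. So the exceptional fraction is at most $L^22^{-B}$. ∎

Call a window *regular* if it satisfies property 2. Regularity and the cuts in $[0,4h]$ depend only on the *middle* $u(m,2m+4h]$, which lies in every suffix of length at least $L-3h$. By property 1 and translation invariance, a prescribed position is a cut in at most a fraction $1/g_0$ of the words of any given sufficient length.

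The *active cut* $p$ of a regular window is its last cut with $p\le J+q$. Let $p'$ be the next cut. Then $b\le p<p'\le3h$ and $g_0\le p'-p\le g$. The *age* of the window is $a=J-p$, which lies in $[-q,g-q)$. A regular window is *early* if $a<q$ and *late* otherwise. To any cut $p$ we attach:

- its *residue*, the binary number $u(p-b,p]$ modulo $R$;
- its *key*, consisting of the residue and $u(p,p+K]$;
- its *slot*, $u(p+K,p+K+q]$;
- its *tag*, $u(p-b,p-b+K+q]$.

The key, slot and tag of a window are those of its active cut. Every regular window contains its tag, since $2q\le b$ for large $h$. A late window also contains its key and slot.

### B. Labels and Programs

Let $\delta=1/\lceil\ln h\rceil$, and in this section let $A=5/\delta$. The set of *labels* is
$$\Gamma=\{\theta/r:\ \theta\in\delta\mathbb Z,\ |\theta|\le A\},\qquad|\Gamma|=O(\log^2h).$$
We aim to give each window $u$ a label within $r$ of $Z_u$. Let $\Lambda(z)$ be the set of labels within $r$ of $z$.

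Call $u$ *special* if the excess of $Z_u$ is greater than $-A$, and *extreme* if it is greater than $A$. By (2), these events have probabilities $O(\tau h^5)$ and $O(\tau h^{-5})$. If $u$ is not special, then $\Lambda(Z_u)=\Gamma$.

Let $\Theta$ have the logistic law $\Pr(\Theta\ge x)=1/(1+e^{2x})$. Let $\nu$ be the law of the label nearest to $\Theta/r$. Define $\omega(z)=-\ln\nu(\Lambda(z))$ if the excess $x$ of $z$ is at most $A$, and $\omega(z)=0$ otherwise.

For positive $z$ with $|x|\le A$, the label nearest to $\Theta/r$ belongs to $\Lambda(z)$ whenever $\Theta\ge x+\delta$. By symmetry, $\omega(z)\le\ln(1+e^{2x+2\delta})$ for both signs. Hence (2) and (3) give
$$0\le\omega\le O(\log h),\qquad\mathbb E\,\omega(Z)\le(2\pi+o(1))\tau.\tag{7}$$

The next lemma is a weighted version of Nechiporuk's covering argument (see [8]).

**Lemma V.2.** *There is a set $\mathcal C$ of at most $\lceil e^\beta|\Gamma|2^q\rceil$ functions $\{0,1\}^q\to\Gamma$ with the following property. Whenever sets $\Lambda_t\subseteq\Gamma$, indexed by $t\in\{0,1\}^q$, satisfy $\prod_t\nu(\Lambda_t)\ge e^{-\beta}$, some member of $\mathcal C$ maps every $t$ into $\Lambda_t$.*

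*Proof.* Draw all function values independently from $\nu$. A given system of sets is served by no function with probability at most $\exp(-|\Gamma|2^q)$. There are at most $2^{|\Gamma|2^q}$ systems. ∎

We now build two tables from the data.

*Programs.* The *load* of a key is the sum of $\omega(Z_u)$ over late windows with that key. Call a late, special, non-extreme window *solitary* if no other late special window shares its key and slot. If a key has load at most $\beta$, Lemma V.2 provides a member of $\mathcal C$ that maps the slot of each of its solitary windows $u$ into $\Lambda(Z_u)$. This is the *program* of the key. Other keys receive arbitrary members of $\mathcal C$.

*Alarms.* For each $z\in\{0,1\}^K$, consider the early windows with $|Z_u|>r$ whose tags begin with $z$. If there are at most $M$ of them, declare their tags *alarms*. Give each alarm the sign of $Z_u$ for one window producing it. The *list* of $z$ records the last $q$ symbols and the sign of each alarm beginning with $z$. There are at most $(2^{q+1}+1)^M=2^{o(b)}$ possible lists.

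The label $\ell(u)$ of a regular window is defined as follows. If its tag is an alarm, $\ell(u)=\pm A/r$ with the sign of the alarm. Otherwise an early window receives $0$, and a late window receives the value of its key's program at its slot. The window is *missed* if $|Z_u-\ell(u)|>r$.

**Lemma V.3.** *Each regular window is missed with probability $O(\tau h^{-5})$.*

*Proof.* Only special windows can be missed, and the probability of being extreme is within the claimed bound. Condition on a special, non-extreme value of $Z_u$. Recall that the active cut has at most $g$ possible positions, and consider three events.

(a) *Another special regular window has the tag of $u$, or has the key and slot of $u$.* There are at most $2g2^{J-q}$ candidates. The probability is $O(g2^{J-q}\tau h^5)=O(h^{-13})$.

(b) *At least $M$ other early windows with $|Z|>r$ have tags agreeing with that of $u$ in the first $K$ symbols.* There are at most $2q2^J$ candidates. The count is binomial with mean $O(qR)=o(M)$, so the probability is at most $2^{-M}$.

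(c) *The window $u$ is late and its key has load above $\beta$.* At most $g2^{J-b}\lceil2^b/R\rceil$ late windows have this key. By (6) and (7), the conditional mean load is at most
$$(2\pi+o(1))\,\tau g2^J/R+O(\log h)=(1-\varepsilon+o(1))\beta.$$
The summands are independent and lie in $[0,O(\log h)]$. Chernoff's bound gives probability $e^{-\Omega(h/\log h)}$.

Suppose none of these events occurs. If $u$ is early and $|Z_u|>r$, its tag is an alarm of the correct sign, and $\ell(u)$ is within $r$ of $Z_u$. In every other case its tag is not an alarm. Then either $u$ is early with $|Z_u|\le r$ and label $0$, or $u$ is solitary and is served by its program. The probability of a miss is therefore $O(\tau h^{-5})+O(\tau h^5\cdot h^{-13})$. ∎

### C. What the Machine Must Remember

Give each regular window a *description* $d(u)$, consisting of its type and the two corresponding entries in Table I. The first applicable row is used. An *alarm status* is $+$, $-$ or none.

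**Table I. Descriptions of regular windows**

| Type | Condition | Stored suffix | Other information |
|---|---|---|---|
| 1 | no alarm at $p$, and $a<0$ | $u(p,L]$ | residue at $p$ |
| 2 | no alarm at $p$, and $0\le a<q$ | $u(p'-b,L]$ | $a$; program of the key at $p$ |
| 3 | $p'-b\ge J$ | $u(p'-b,L]$ | $\ell(u)$ |
| 4 | $J-q<p'-b<J$ | $u(p',L]$ | $\ell(u)$; residue at $p'$; list of $u(p'-b,p'-b+K]$ |
| 5 | $p'-b\le J-q$ | $u(p',L]$ | $\ell(u)$; residue and alarm status at $p'$ |

**Lemma V.4.** *If $u$ and $u\cdot w$ are regular, then $d(u)$ and $w$ determine $\ell(u\cdot w)$. There are at most $(1+o(1))R2^K/g_0$ descriptions.*

*Proof.* The stored suffix has length at least $L-3h$. Together with $w$, it determines $p$, $p'$ and the active cut $p^*\ge p$ of $u\cdot w$, where positions are numbered in $uw$.

If $p^*>p'$, then $p^*-b>p'$, so every symbol needed for the label is known.

If $p^*=p'$, the same is true in types 1–3. In types 4 and 5 we know the residue at $p'$ and every symbol after $p'$. The alarm status at $p'$ is either recorded, or follows from the list and the last $q$ symbols of the tag.

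If $p^*=p$, then type 1 supplies the key and slot when they are needed, and type 2 supplies the program and slot. In types 3–5, either $u$ is late or its tag is an alarm. The label then remains $\ell(u)$ for as long as $p$ is active.

For the count, a stored suffix of type 1 has length less than $K$ and a cut at position $0$. This gives at most $R2^K/g_0$ descriptions. A stored suffix of type 3 has length at most $K$ and a cut at position $b$. This gives at most $|\Gamma|2^{K+1}/g_0$ descriptions, and $|\Gamma|=o(R)$. Bounding only the suffix lengths, types 2, 4 and 5 contribute at most
$$q|\mathcal C|\,2^{K+q+b-g_0}\le2^{K-\varepsilon h+o(h)},\qquad|\Gamma|R\,2^{K+q-b+o(b)},\qquad3|\Gamma|R\,2^{K-q}.$$
Each of these is $o(R2^K/h)$. ∎

### D. Repairing the Missed Windows

Isolating every missed window could be too expensive. While a window is being read, the machine may hold a program selected by symbols that precede the window, and each possible program would multiply the cost. We avoid this by aligning most repairs with the cuts.

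Let $j+b$ be the first cut of a regular window $u$ at or after position $b$, so that $0\le j<g$. Call $j$ the *offset* of $u$ and $u(j,L]$ its *stem*. The $2^j$ windows ending in this stem share their middle, so all are regular and have the same stem. Define three sets of *patterns*:

- $\mathcal P_1$, the irregular windows;
- $\mathcal P_2$, the stems of missed windows;
- $\mathcal P_3$, the regular windows that are incompatible with some window having the same stem.

Let $f(u)$ be the longest suffix of $u$ that is a pattern. If there is none, let $f(u)=\ell(u)$.

Two distinct windows whose common value of $f$ is a pattern have the same stem and lie outside $\mathcal P_3$. Two windows whose common value is a label both have $Z$ within $r$ of that label. In either case they are compatible, so Remark 1 gives a feasible partition.

**Proposition V.5.** *This partition has at most $(1+o(1))R2^K/g_0$ states w.h.p.*

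*Proof.* The irregular windows number $2^{-\Omega(L)}n=o(\tau n/h)$, so consider a regular window $u$. Let $v(u)$ be its longest suffix that is a prefix of a pattern. Every pattern that is a suffix of $uw$ lies within $v(u)w$.

Call $u$ *matched* if $v(u)$ is longer than its stored suffix. By Lemma V.4, unmatched windows with the same description are equivalent. So are matched windows with the same pair $(d(u),v(u))$. By (6) and Markov's inequality, it suffices to show that the expected number of these pairs is $o(\tau n/h)$.

For a matched window, $v(u)=u(i,L]$ with $i<3h$. Fix $i$ and a pattern $P$ beginning with $v(u)$. These determine $v(u)$, and hence the cuts $p,p'$. If $P\in\mathcal P_1$, there are at most $2^{3h}$ possibilities for $u$. Thus $\mathcal P_1$ contributes $2^{O(h)-\Omega(L)}n=o(\tau n/h)$ pairs.

For the other patterns, note that $d(u)$ has only $O(|\Gamma|R)$ possibilities apart from a program (type 2) or a list (type 4). Being matched means $i+b<p'$ in type 2, and $i<p'$ in type 4.

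Suppose $P\in\mathcal P_2$. Then $i+b$ is a cut of $u$. In type 2 this forces $i+b\le p$, so $v(u)$ contains all the symbols that select the program. In type 4 it forces $i+b\le p'$, because cuts are more than $b$ apart. So $v(u)$ determines the list. Summing over $i$, each stem contributes $O(h|\Gamma|R)=O(h^2)$ pairs. By Lemma V.3, the expected total is $O(\tau n/h^3)$.

Finally, suppose $P\in\mathcal P_3$ has offset $j$. There are $2^{o(h)}$ possible lists. In type 2, the first cut of $u$ at or after $i+b$ is $i+j+b$, so
$$i+j+b\le p'\le p+g.$$
The program is determined by $u(p-b,L]$. At most $\max\{0,\,i-p+b\}\le g-j$ symbols of this word lie outside $v(u)$. Hence $P$ contributes at most $2^{g-j+o(h)}$ pairs. A window with offset $j$ belongs to $\mathcal P_3$ with probability at most $2^j\alpha$. By (1), the expected total is at most
$$n\alpha\,2^{g+o(h)}\le\tau n\,2^{-\varepsilon h+o(h)}=o(\tau n/h).\qquad∎$$

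*Proof of Theorem IV.1.* Propositions IV.3 and V.5, together with (6), show that w.h.p.
$$(1-\varepsilon)s^*\le S\le\frac{(1+o(1))\,s^*}{(1-2\varepsilon)(1-3\varepsilon)}$$
in the Gaussian problem. Lemma II.1 transfers these bounds to $\mathbf y$, up to factors $1+o(1)$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## VI. Comparing the Unifilar and Non-Unifilar Optima

Paulson and Griffin also consider the problem without the unifilar constraint, which is a minimum clique cover. By Lemma II.1, covering $[-2\sqrt L,2\sqrt L]$ by intervals of length $2(r-c/L)$ gives a solution to that problem. Its optimum is therefore $O\big(1+\sqrt{L/\ln(1/\alpha)}\big)$ w.h.p. Table II shows that the exponential cost comes from unifilarity.

**Table II. Optimal numbers of states on fair coin flips, w.h.p.**

| Level $\alpha$ | Unifilar | Non-unifilar |
|---|---|---|
| $0.05$ | between $2^L/50$ and $2^L$ | $O(\sqrt L)$ |
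| as in Theorem IV.1 | $(1+o(1))(4\pi)^{3/4}2^L\sqrt\alpha\,\ln^{-5/4}(1/\alpha)$ | $O(\sqrt{L/\ln(1/\alpha)})$ |
| $2^{-\gamma L}$, $0<\gamma<2$ | $2^{(1-\gamma/2+o(1))L}$ | $O(1)$ |
| $o(\sqrt L\,4^{-L})$ | $1$ | $1$ |

No entry depends on $N$, so additional data do not remove the spurious states. These conclusions concern the pairwise constraints of [2]. CSSR tests a history against pooled states, and our results do not describe its output.

## VII. Conclusion and Future Directions

In this paper we determined how much structure exact state minimization finds in pure noise. Passing all pairwise tests requires about $2\pi\tau$ nats per history, where $\tau$ is roughly $\sqrt\alpha$. A feasible sliding window machine can supply about $\ln(1/\tau)$ nats per state, and no more. The ratio of these two quantities is the asymptotic number of states per history.

The theorem is asymptotic in $\alpha$, and we do not claim that its formula is numerically accurate at conventional levels. The exact asymptotics at fixed $\alpha$ remain open, as do those for $\alpha$ exponentially small in $L$, where our bounds differ by a factor $O(L^2)$. Biased sources and larger alphabets are also of interest. In the first case the histories have unequal sample sizes, and in the second the intervals of Section IV become sets of bounded diameter in higher dimension.

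## Appendix: Proof of Lemma II.1

Following a standard device [13], give each window $u$ its own infinite sequence of independent fair signs. Generate $\mathbf y$ from a uniform initial window by taking, at each step, the next unused sign of the current window as the next symbol. This produces independent fair bits.

Let $D_u(k)$ be the sum of the first $k$ signs of $u$, and let $N_u$ be the number of its signs that are used. Put $T=\lfloor N/n\rfloor\ge L^8$. Each estimate below holds w.h.p. for all windows simultaneously.

Occurrences of $u$ at positions in one residue class modulo $L$ are independent. Chernoff's bound in each class gives $|N_u-T|=O(L\sqrt T)$. Hoeffding's maximal inequality then gives
$$|D_u(N_u)-D_u(T)|=O(LT^{1/4}).$$

Tusnády's inequality [14] couples a sum $D$ of $T$ fair signs with a standard normal $Z$ so that $|D-\sqrt TZ|\le2+Z^2/4$. Apply it independently to each $D_u(T)$. A union bound gives $|Z_u|\le2\sqrt L$, and hence
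$$\frac{D_u(N_u)}{N_u}=\frac{Z_u+O(1/L)}{\sqrt T}.$$

Let $\hat p$ be the pooled frequency of the symbol $1$ after $u$ and $v$. Then $4\hat p(1-\hat p)=1-O(L/T)$. The square root of Pearson's statistic is
$$\frac{|D_u(N_u)/N_u-D_v(N_v)/N_v|}{\sqrt{4\hat p(1-\hat p)(1/N_u+1/N_v)}}=\frac{|Z_u-Z_v|}{\sqrt2}+O(1/L).$$
The test rejects when this exceeds $\sqrt2\,r$. ∎
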